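\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}

\title{Necessary and sufficient conditions for the null controllability of ODE-heat systems with linear or control-affine ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ linear heat equations with bounded space-time potentials, coupled with an ODE in $\R^N$. The ODE is driven by a boundary trace of the temperature. It acts back in the interior, and through a Dirichlet or Robin condition whose coefficient is Lipschitz in time and $C^2$ in space. The control acts on all heat components, either at one end of an interval or on an open subset of a smooth bounded domain. For a linear ODE with bounded measurable coefficients, we prove that an initial state can be steered to zero in time $T$ if and only if its ODE component can, the trace being regarded as a free input. For an autonomous control-affine ODE of class $C^1$ with an equilibrium at the origin, we prove that the coupled system is globally null controllable in small time if and only if the ODE is. No sign or symmetry condition is placed on the couplings, and the linearization at the origin need not be controllable.
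\end{abstract}

\tableofcontents

\section{Introduction and main results}

An ODE-heat system describes a lumped device, such as a sensor or a reservoir, that can only be actuated through a diffusive medium. The heat flux received by the device cannot be prescribed freely, and the device in turn modifies the temperature. It is natural to ask how much of the controllability of the device survives when the medium must also be brought to rest.

We start with the system
\begin{equation}\label{s0}
\left\{\begin{aligned}
&y_t-y_{xx}+a(x,t)y+b(x,t)z=0 &&\text{in }(0,\ell)\times(0,T),\\
&z'=f(t,z)+g(t,z)\,y_x(0,t) &&\text{in }(0,T),\\
&y(0,t)+\alpha y_x(0,t)=\mu(t)z(t) &&\text{in }(0,T),\\
&y_x(\ell,t)=u(t) &&\text{in }(0,T),\\
&y(\cdot,0)=y_0,\qquad z(0)=z_0,
\end{aligned}\right.
\end{equation}
where $y(x,t)\in\R^n$ and $z(t)\in\R^N$ form the state, $u(t)\in\R^n$ is the control, and $\alpha\in\R$. The coupling at $x=0$ is of Dirichlet type if $\alpha=0$, and of Robin type otherwise. Solutions are defined in Section~\ref{sec:wp}. Our assumptions are the following.
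\begin{itemize}
\item[(H1)] The $n\times n$ matrix $a$ and the $n\times N$ matrix $b$ are bounded and measurable. The $n\times N$ matrix $\mu$ is Lipschitz in time.
\item[(H2)] The maps $f(t,z)\in\R^N$ and $g(t,z)\in\R^{N\times n}$ are measurable in $t$ and $C^1$ in $z$. They and their $z$-derivatives are bounded on $(0,T)\times K$ for each compact $K\subset\R^N$, and $f(t,0)=0$.
\end{itemize}
Replacing the flux by a free input $q\in L^1$ gives the \emph{reduced ODE}
\begin{equation}\label{ode}
z'=f(t,z)+g(t,z)q(t),\qquad z(0)=z_0 .
\end{equation}
The \emph{linear case} is $f(t,z)=-c(t)z$, $g(t,z)=\kappa(t)$, with $c$ and $\kappa$ bounded and measurable. In this case we set
\begin{equation}\label{gram}
G_T=\int_0^T\Phi(t)^{-1}\kappa(t)\kappa(t)^*\big(\Phi(t)^{-1}\big)^*\,dt,
\qquad\text{where }\Phi'=-c\,\Phi,\quad\Phi(0)=I .
\end{equation}

Let $\bar T\in(0,\infty]$. We call a control system \emph{globally null controllable before $\bar T$} if, for each $t_0\in[0,\bar T)$, every state prescribed at time $t_0$ can be steered to zero at some time in $(t_0,\bar T)$. For an autonomous system, this means global null controllability in arbitrarily small time if $\bar T<\infty$, and in a finite time depending on the state if $\bar T=\infty$.

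\begin{theorem}\label{Main1}
Let $n,N\ge1$, $\ell>0$ and $\alpha\in\R$.
\begin{itemize}
\item[(a)] Let $T>0$, assume (H1), and consider the linear case. A state $(y_0,z_0)\in L^2(0,\ell;\R^n)\times\R^N$ of \eqref{s0} can be steered to zero at time $T$ if and only if $z_0\in\Ran G_T$. The control can then be chosen so that
\[
\|u\|_{H^{1/4}(0,T)}\le C\big(\|y_0\|_{L^2(0,\ell)}+|z_0|\big),
\]
with $C$ independent of the initial state. In particular, \eqref{s0} is null controllable in time $T$ if and only if $G_T$ is invertible.
\item[(b)] Let $\bar T\in(0,\infty]$, and assume (H1) and (H2) for every $T<\bar T$. Then \eqref{s0}, with states in $L^2(0,\ell;\R^n)\times\R^N$ and controls in $H^{1/4}$, is globally null controllable before $\bar T$ if and only if \eqref{ode} is.
\end{itemize}
Both statements also hold for the Dirichlet control $y(\ell,t)=u(t)$, with $H^{3/4}$ in place of $H^{1/4}$.
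\end{theorem}

\begin{remark}
The criteria do not involve $a,b,\mu,\alpha$ or $\ell$. Boutaayamou, Et-tahri and Maniar \cite[Theorem~1]{BEM} proved null controllability in the linear case for $n=N=1$, $\alpha=0$, constants $\mu,\kappa$ with $\mu\kappa>0$, and $H^1$ data satisfying $y_0(0)=\mu z_0$. For that scalar system, Theorem~\ref{Main1} shows that the exact condition is $\kappa\neq0$, and it admits all $L^2$ data. It also settles the two controllability problems posed in \cite[Section~5]{BEM}, which concern vector-valued states and Robin coupling.
\end{remark}

When $n=N=1$, $\alpha=0$ and $\mu$ is a nonzero constant, the linear system is a heat equation with a dynamic boundary condition. For such equations we refer to \cite{MMS} and, in dimension one, to \cite{AJMZ,CIMO}. The sign condition of \cite{BEM}, also present in \cite{CIMO}, makes the principal operator self-adjoint. Zeng, Zhou and Xie \cite{ZZX} obtained null controllability of an ODE-heat system by backstepping. According to the account in \cite{BEM}, the backstepping approach covers $n=1$ and $N\geq1$ for particular time-independent coefficients.

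Liu, Takahashi and Tucsnak \cite{LTT} controlled a viscous fluid carrying a point mass, locally near equilibrium, using weighted source terms and a spectral argument for a finite-dimensional component. For autonomous linear systems, Koenig and Lissy \cite{KL} and Olive \cite{Olive} showed how unique continuation removes a finite-dimensional obstruction to null controllability. Our proof shares this general idea. However, spectral tests are not available for coefficients that are only measurable in time, and Theorem~\ref{Main1}(b) covers systems whose linearization is not controllable.

As in \cite{BEM}, we obtain the boundary result from a problem with distributed control on a larger interval. We solve that problem in every space dimension. Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary $\Gamma$, and let $\omega\subset\Omega$ be open and nonempty. Put
\[
Q=\Omega\times(0,T),\quad \omega_T=\omega\times(0,T),\quad H=L^2(\Omega;\R^n),\quad U=L^2(\Gamma;\R^n).
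\]
Let $(\cB,\cC)$ be one of the pairs
\[
\text{(D)}\quad \cB y=y|_\Gamma,\ \ \cC y=\partial_\nu y;\qquad\qquad
\text{(R)}\quad \cB y=\partial_\nu y+\beta y|_\Gamma,\ \ \cC y=y|_\Gamma,
\]
where $\beta\in\R$, and consider
\begin{equation}\label{s1}
\left\{\begin{aligned}
&y_t-\Delta y+a(x,t)y+b(x,t)z=\one_\omega v &&\text{in }Q,\\
&z'=f(t,z)+g(t,z)\,\cC y(t) &&\text{in }(0,T),\\
&\cB y=\mu(x,t)z &&\text{on }\Gamma\times(0,T),\\
&y(\cdot,0)=y_0,\qquad z(0)=z_0 .
\end{aligned}\right.
\end{equation}
For this system, (H1) requires $\mu$ to be Lipschitz from $[0,T]$ into $C^2(\Gamma;\R^{n\times N})$. In (H2), \eqref{ode} and \eqref{gram}, $g(t,z)$ and $\kappa(t)$ are now bounded linear maps from $U$ to $\R^N$, and $q\in L^1(0,T;U)$.

\begin{theorem}\label{Main2}
Consider \eqref{s1} in case (D) or (R), with states in $H\times\R^N$ and controls in $L^2$.
\begin{itemize}
\item[(a)] Let $T>0$, assume (H1), and consider the linear case. A state $(y_0,z_0)$ can be steered to zero at time $T$ if and only if \eqref{ode} can steer $z_0$ to zero at time $T$, that is, if and only if $z_0\in\Ran G_T$. The control can then be chosen so that $\|v\|_{L^2(\omega_T)}\le C(\|y_0\|_H+|z_0|)$.
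\item[(b)] Let $\bar T\in(0,\infty]$, and assume (H1) and (H2) for every $T<\bar T$. Then \eqref{s1} is globally null controllable before $\bar T$ if and only if \eqref{ode} is.
\end{itemize}
\end{theorem}

Both parts follow from a statement about a single trajectory. Fix $z_0$, let $z_q$ be the solution of \eqref{ode}, and let $E_T(q)=z_q(T)$. This endpoint map is $C^1$ on its domain, which is open in $L^1(0,T;U)$ (Lemma~\ref{lem:ode}).

\begin{theorem}\label{Main3}
Assume (H1) and (H2), and let $z_0\in\R^N$. Suppose that there is an input $\bar q$, vanishing near $t=T$, such that $E_T(\bar q)=0$ and the rank of $dE_T$ is constant in a neighbourhood of $\bar q$. Then, for every $y_0\in H$, there is $v\in L^2(\omega_T;\R^n)$ for which the solution of \eqref{s1} exists on $[0,T]$ and satisfies $y(\cdot,T)=0$ and $z(T)=0$.
\end{theorem}

We use no Carleman estimate for the coupled system. Near $t=T$, we solve the ODE \emph{backward} from $z(T)=0$ and treat its effect on the heat equation as a source. The resulting loop is a contraction, because the classical Carleman weight attains its maximum exactly on $\Gamma$. This gives a family of trajectories that end at zero, whether or not the ODE is controllable. At earlier times, unique continuation lets us prescribe the trace $\cC y$ approximately. A fixed point argument then joins the two pieces exactly.

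\medskip
\noindent\textbf{Structure of this paper.} Section~\ref{sec2} defines solutions and proves their uniqueness. Section~\ref{sec3} carries out the two constructions above and proves Theorems~\ref{Main3}, \ref{Main2} and \ref{Main1}, in that order. Examples are given in Section~\ref{sec4} and open questions in Section~\ref{sec5}. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Functional framework and well-posedness}\label{sec2}

\subsection{General setting}

We write $|\cdot|$ both for Euclidean norms and for the norm of $U$, and we set
\[
\cL w=w_t-\Delta w+aw,\qquad \cL^*\varphi=-\varphi_t-\Delta\varphi+a^*\varphi .
\]
Let $A=\lambda_0-\Delta$ with domain $D(A)=\{w\in H^2(\Omega;\R^n):\cB w=0\}$. This operator is self-adjoint with compact resolvent, and we choose $\lambda_0$ so that $A\ge1$. Put
\[
V=D(A^{1/2}),\qquad W=D(A^{2/5}),\qquad \cE=H^1(0,T;H)\cap L^2(0,T;D(A)).
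\]
The embedding $V\subset W$ is compact, and $\cE\subset C([0,T];V)$. By interpolation, $D(A^{4/5})\subset H^{8/5}(\Omega;\R^n)$. The operators $\cB$ and $\cC$ are bounded from the latter space to $U$.

Let $S(t,\tau)$ be the evolution family of the problem $\cL w=0$, $\cB w=0$. For $w_0\in H$ and $h\in L^1(0,T;H)$, the \emph{mild solution} of $\cL w=h$, $w(0)=w_0$, is
\[
w(t)=S(t,0)w_0+\int_0^tS(t,\tau)h(\tau)\,d\tau .
\]
If $w_0=0$ and $h\in L^2(Q)$, maximal regularity gives $\|w\|_\cE\le C\|h\|_{L^2(Q)}$. Since $a$ is bounded, Duhamel's formula for $e^{-tA}$ gives
$\|A^\gamma S(t,\tau)\phi\|_H\le C(t-\tau)^{\gamma'-\gamma}\|A^{\gamma'}\phi\|_H$ for $0\le\gamma'\le\gamma<1$. In particular,
\begin{equation}\label{smooth}
\begin{gathered}
|\cC S(t,\tau)\phi|\le C(t-\tau)^{-4/5}\|\phi\|_H,\qquad
|\cC S(t,\tau)\phi|\le C(t-\tau)^{-2/5}\|\phi\|_W,\\
\|S(t,\tau)\phi\|_W\le C(t-\tau)^{-2/5}\|\phi\|_H .
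\end{gathered}
\end{equation}

Fix a Lipschitz map $M:[0,T]\to C^2(\overline\Omega;\R^{n\times N})$ with $\cB M=\mu$. In case (D), take an extension of $\mu$. In case (R), multiply such an extension by a smooth function that vanishes on $\Gamma$ and has normal derivative $1$ there. We write
\[
m=\cC M,\qquad h[z]=-Mz'-(\cL M+b)z .
\]
Then $m$ is bounded, and $|h[z](x,t)|\le C(|z(t)|+|z'(t)|)$.

\subsection{Solutions and well-posedness}\label{sec:wp}

\begin{definition}
A \emph{solution} of \eqref{s1} is a pair
\[
y\in C([0,T];H)\cap L^1\big(0,T;H^{8/5}(\Omega;\R^n)\big),\qquad z\in W^{1,1}(0,T;\R^N),
\]
that takes the initial values, satisfies the heat equation in distributions, and satisfies the ODE and the boundary condition for almost every $t$. Solutions on other time intervals, and solutions of \eqref{s0}, are defined in the same way.
\end{definition}

Two solutions on adjacent intervals can be concatenated if they agree at the common endpoint. Moreover, for $z\in W^{1,1}$ with $z(0)=z_0$, the pair $(y,z)$ solves \eqref{s1} if and only if $w=y-Mz$ is the mild solution of
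\begin{equation}\label{lift}
\cL w=h[z]+\one_\omega v,\qquad w(0)=w_0:=y_0-M(0)z_0,
\end{equation}
and
\begin{equation}\label{loop}
z'=f(t,z)+g(t,z)q,\qquad q=\cC w+mz .
\end{equation}
Indeed, mild solutions lie in $C([0,T];H)\cap L^1(0,T;D(A^{4/5}))$. Conversely, for a solution we have $\Delta w\in L^1(0,T;H^{-2/5})$, and $H^{-2/5}$ is the dual of $H^{2/5}$. We may therefore test the equation against the eigenfunctions of $A$. Green's formula then shows that $w$ is the mild solution.

Let $T_1\in(0,T]$ and $\gamma\in\{0,2/5\}$. For a Hilbert space $F$, let $X_\gamma(F)$ be the space of measurable $k:(0,T_1)\to F$ for which the equivalent norms
\[
\|k\|_{\gamma,\lambda}=\int_0^{T_1}e^{-\lambda t}(T_1-t)^{-\gamma}\|k(t)\|_F\,dt,\qquad\lambda\ge0,
\]
are finite. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ode}
The set of $q\in X_\gamma(U)$ for which $z_q$ exists on $[0,T_1]$ is open. On this set, $q\mapsto(z_q,z_q')$ is $C^1$ with values in $C([0,T_1];\R^N)\times X_\gamma(\R^N)$. The derivative $\zeta$ of $z_q$ in the direction $k$ solves
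\begin{equation}\label{lin}
\zeta'=\partial_zf(t,z_q)\zeta+\big(\partial_zg(t,z_q)\zeta\big)q+g(t,z_q)k,\qquad\zeta(0)=0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:volt}
\begin{itemize}
\item[(i)] For mild solutions of $\cL w=h$, $w(0)=w_0$, the map $(w_0,h)\mapsto\cC w$ is bounded from $H\times X_\gamma(H)$ to $X_\gamma(U)$. If $\gamma=2/5$, the map $(w_0,h)\mapsto w(T_1)$ is bounded from the same space to $W$.
\item[(ii)] Let $0\le\vartheta\in X_\gamma(\R)$ and $C_0>0$. There is $\lambda>0$ with the following property. Suppose that $k\in X_\gamma(U)$ and $\zeta\in W^{1,1}(0,T_1;\R^N)$ satisfy
\[
\zeta(0)=0,\qquad|\zeta'|\le\vartheta|\zeta|+C_0|k| .
\]
Then the mild solution of $\cL\tilde w=h[\zeta]$, $\tilde w(0)=0$, satisfies $\|\cC\tilde w+m\zeta\|_{\gamma,\lambda}\le\frac12\|k\|_{\gamma,\lambda}$.
\end{itemize}
\end{lemma}

From now on, $w_q$ and $w^v$ denote the mild solutions of
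\[
\cL w_q=h[z_q],\quad w_q(0)=w_0,\qquad\text{and}\qquad \cL w^v=\one_\omega v,\quad w^v(0)=0 .
\]

\begin{proposition}\label{prop:wp}
For a given initial state and control, each of \eqref{s0} and \eqref{s1} has at most one solution. In the linear case, \eqref{s1} has a solution for every $(y_0,z_0,v)\in H\times\R^N\times L^2(\omega_T)$, and $(y(T),z(T))$ is a bounded linear function of these data.
\end{proposition}

\begin{proof}
Given two solutions of \eqref{s1}, put $k=\cC y_1-\cC y_2$ and $\zeta=z_1-z_2$. Lemma~\ref{lem:volt}(ii) applies with $\gamma=0$, $T_1=T$ and $\vartheta=C(1+|\cC y_1|)$. By \eqref{lift} and \eqref{loop}, $k=\cC\tilde w+m\zeta$. Hence $k=0$, and the solutions coincide. For \eqref{s0}, use the same argument on $(0,\ell)$, with the homogeneous boundary conditions of \eqref{s0} in the definition of $A$ and a lifting $M$ that vanishes near $\ell$.

In the linear case, Lemma~\ref{lem:volt} shows that $q\mapsto\cC w_q+\cC w^v+mz_q$ is an affine contraction of $L^1(0,T;U)$ for some norm $\|\cdot\|_{0,\lambda}$. Its linear part is independent of the data, and its constant term is a bounded linear function of them. The fixed point gives the solution.
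\end{proof}

\section{Weighted estimates and proof of main results}\label{sec3}

\subsection{Carleman estimate and a weighted bound for the trace}

For $s>0$, put $\sigma(t)=s/(t(T-t))$. We use the following classical result.

\begin{proposition}\label{prop:carl}
There are $p\in C^2(\overline\Omega)$ and $\hat p>0$, independent of $T$, such that
\begin{equation}\label{p}
0<p<\hat p\ \text{ in }\Omega,\qquad p=\hat p\ \text{ on }\Gamma,
\end{equation}
and such that the following holds. For each $T>0$ there are $C,s_0>0$ such that, for $s\ge s_0$ and $\varphi\in\cE$,
\begin{equation}\label{carl}
\int_Q\sigma^3e^{-2\sigma p}|\varphi|^2\le C\Big(\int_Qe^{-2\sigma p}|\cL^*\varphi|^2+\int_{\omega_T}\sigma^3e^{-2\sigma p}|\varphi|^2\Big).
\end{equation}
\end{proposition}

For $n=1$ and $a=0$, this is the estimate of Fursikov and Imanuvilov \cite{FI} with its second large parameter fixed. See \cite[Lemma~1.3]{FG} for case (D) and \cite[Theorem~1]{FGGP} for case (R). In these references $p$ is a strictly decreasing function of an auxiliary function that is positive in $\Omega$ and zero on $\Gamma$, which gives \eqref{p}. The general case follows by summing over the components and absorbing $a^*\varphi$ for large $s$.

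Define
\[
\rho(t)=\sigma^{-3/2}e^{\sigma\hat p},\qquad \cN(h)=\|\sigma^{-3/2}e^{\sigma p}h\|_{L^2(Q)} .
\]
We increase $s_0$ so that, for $s\ge s_0$,
\begin{equation}\label{weights}
\sigma\ge1,\qquad|\sigma'|\le\sigma^2,\qquad\rho\ge1,\qquad\rho\text{ is nondecreasing on }[T/2,T).
\end{equation}
The next proposition uses the duality construction of \cite{FI}. What we need from it is a trace bound with the same power of $\sigma$ as in $\cN$, and with a constant independent of $s$.

\begin{proposition}\label{prop:source}
For $s\ge s_0$ there is a linear map $h\mapsto(\cW h,v)\in\cE\times L^2(\omega_T)$, defined when $\cN(h)<\infty$, such that $w=\cW h$ satisfies
\[
\cL w=h+\one_\omega v,\qquad w(0)=w(T)=0,
\]
and
\begin{equation}\label{trace}
\|w\|_\cE+\|\rho\,\cC w\|_{L^2(0,T;U)}\le C\,\cN(h).
\end{equation}
The constant $C$ does not depend on $s$.
\end{proposition}

\begin{proof}
All constants in this proof are independent of $s$. We write $\cN=\cN(h)$.

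\smallskip
\noindent\textbf{Step 1. Duality.} For $\varphi\in\cE$, let
\[
j\varphi=\big(e^{-\sigma p}\cL^*\varphi,\ \sigma^{3/2}e^{-\sigma p}\varphi|_{\omega_T}\big)\in L^2(Q)\times L^2(\omega_T).
\]
By \eqref{carl}, the functional $j\varphi\mapsto\int_Qh\cdot\varphi$ is well defined and has norm at most $C\cN$. Let $(F_1,F_2)$ represent it in the closure of $j\cE$. Set $w=e^{-\sigma p}F_1$ and $v=-\sigma^{3/2}e^{-\sigma p}F_2$. These depend linearly on $h$, and they satisfy
\begin{equation}\label{dual}
\|e^{\sigma p}w\|_{L^2(Q)}+\|\sigma^{-3/2}e^{\sigma p}v\|_{L^2(\omega_T)}\le C\cN
\end{equation}
and
\[
\int_Qw\cdot\cL^*\varphi=\int_Q(h+\one_\omega v)\cdot\varphi\qquad\text{for all }\varphi\in\cE .
\]
Since $\min p>0$, the function $\sigma^{3/2}e^{-\sigma p}$ is bounded uniformly in $s$. Hence $\|h+\one_\omega v\|_{L^2(Q)}\le C\cN$. The test functions with $\varphi(T)=0$ identify $w$ with the solution of $\cL w=h+\one_\omega v$, $w(0)=0$, so $\|w\|_\cE\le C\cN$. General test functions then give $w(T)=0$.

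\smallskip
\noindent\textbf{Step 2. Weighted energy estimate.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $k\ge1$, set
\[
\psi=\chi(\sigma/k)e^{\sigma p}w,\qquad D=e^{\sigma p}\big(|w|+\sigma^{-2}|h|+\sigma^{-2}|\one_\omega v|\big).
\]
Then $\psi$ vanishes near $t=0$ and $t=T$, and $|\psi|\le D$. By \eqref{dual}, $\|D\|_{L^2(Q)}\le C\cN$. A direct computation gives
\begin{align*}
\psi_t-\Delta\psi={}&\chi(\sigma/k)e^{\sigma p}(h+\one_\omega v-aw)+\big(\partial_t\chi(\sigma/k)\big)e^{\sigma p}w\\
&-2\sigma(\nabla p\cdot\nabla)\psi+\big(\sigma'p+\sigma^2|\nabla p|^2-\sigma\Delta p\big)\psi .
\end{align*}
By \eqref{weights}, $|\partial_t\chi(\sigma/k)|\le C\sigma$ uniformly in $k$. Therefore
\begin{equation}\label{psi}
|\psi_t-\Delta\psi|\le C\big(\sigma^2D+\sigma|\nabla\psi|\big).
\end{equation}
Let $I^2=\int_0^T\sigma^{-2}\|\psi\|_{H^1}^2\,dt$. The trace inequality $\|\psi\|_{L^2(\Gamma)}^2\le C\|\psi\|_{L^2}\|\psi\|_{H^1}$ gives
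\begin{equation}\label{bd}
\int_0^T\sigma^{-1}\|\psi\|^2_{L^2(\Gamma)}\,dt\le C\cN I .
\end{equation}
Integration by parts yields
\[
\int_Q\sigma^{-2}|\nabla\psi|^2=\int_Q\sigma^{-2}\psi\cdot(\psi_t-\Delta\psi)-\int_Q\sigma^{-3}\sigma'|\psi|^2+\int_0^T\!\!\int_\Gamma\sigma^{-2}\psi\cdot\partial_\nu\psi .
\]
The boundary term vanishes in case (D). In case (R) we have $\partial_\nu\psi=(\sigma\partial_\nu p-\beta)\psi$, so it is at most $C\cN I$ by \eqref{bd}. Together with \eqref{psi}, this gives $I^2\le C\cN^2+C\cN I$. Hence $I\le C\cN$.

\smallskip
\noindent\textbf{Step 3. The trace.} We claim that $\int_0^T\sigma^{-3}|\cC\psi|^2\,dt\le C\cN^2$. In case (R), this follows from \eqref{bd} and $\sigma\ge1$. In case (D), \eqref{psi} gives
\[
|(\partial_t-\Delta)(\sigma^{-2}\psi)|\le C\big(D+\sigma^{-1}|\nabla\psi|\big),
\]
so $\|\sigma^{-2}\psi\|_{L^2(0,T;H^2)}\le C\cN$ by maximal regularity. The trace inequality applied to $\nabla\psi$ then gives
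\[
\int_0^T\sigma^{-3}|\cC\psi|^2\,dt\le C\int_0^T\big(\sigma^{-1}\|\psi\|_{H^1}\big)\big(\sigma^{-2}\|\psi\|_{H^2}\big)\,dt\le C\cN^2 .
\]
In both cases $\cC\psi=\chi(\sigma/k)e^{\sigma\hat p}\,\cC w$. Letting $k\to\infty$ proves \eqref{trace}.
\end{proof}

\subsection{A family of trajectories ending at zero}

Let $B_\delta$ be the closed ball of $W$ with centre $0$ and radius $\delta$.

\begin{proposition}\label{prop:end}
There is $T_*\in[T/2,T)$ with the following property. For each $T_1\in[T_*,T)$ there are $\delta_0>0$ and Lipschitz maps
\[
\Theta:B_{\delta_0}\to L^1(T_1,T;U),\qquad\cK:B_{\delta_0}\to V,\qquad\Theta(0)=0,\quad\cK(0)=0,
\]
such that, for each $\xi\in B_{\delta_0}$, the first three equations of \eqref{s1} have a solution on $[T_1,T]$, with an $L^2$ control, that satisfies
\[
(y-Mz)(T_1)=\xi+\cK(\xi),\qquad\cC y=\Theta(\xi),\qquad y(T)=0,\quad z(T)=0 .
\]
\end{proposition}

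The value $z(T_1)$ is not prescribed here: it is determined by $\xi$.

\begin{proof}
Let $T_1\ge T/2$ and $J=(T_1,T)$. Let $Y$ be the Hilbert space with norm $\|q\|_Y=\|\rho q\|_{L^2(J;U)}$. Constants denoted by $C$ are independent of $s$ and $T_1$.

\smallskip
\noindent\textbf{Step 1. The backward ODE.} For $q\in Y$, let $\hat z_q$ solve
\[
\hat z'=f(t,\hat z)+g(t,\hat z)q,\qquad\hat z(T)=0 .
\]
Since $f(t,0)=0$, we have $\hat z_q=0$ for $q=0$. In general, Gronwall's lemma gives $|\hat z_q|\le C\|q\|_{L^1(J;U)}\le C\|q\|_Y$ as long as $|\hat z_q|\le1$. Hence there is $R\in(0,1]$, independent of $s$ and $T_1$, such that $\hat z_q$ exists on $\overline J$ and $|\hat z_q|\le1$ whenever $\|q\|_Y\le R$.

For $q,\tilde q$ in this ball, the difference $\zeta=\hat z_q-\hat z_{\tilde q}$ satisfies
\[
|\zeta'|\le C(1+|q|)|\zeta|+C|q-\tilde q|,\qquad\zeta(T)=0 .
\]
Thus $|\zeta(t)|\le C\int_t^T|q-\tilde q|$. Because $\rho$ is nondecreasing on $J$, it follows that
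\[
\rho(t)|\zeta(t)|\le C\int_t^T\rho\,|q-\tilde q|\le C|J|^{1/2}\|q-\tilde q\|_Y .
\]
Using the differential inequality once more, together with $\|q\|_{L^2(J;U)}\le1$, we obtain
\begin{equation}\label{zeta}
\|\rho\zeta\|_{L^2(J)}\le C|J|\,\|q-\tilde q\|_Y,\qquad\|\rho\zeta'\|_{L^2(J)}\le C\|q-\tilde q\|_Y .
\end{equation}

\smallskip
\noindent\textbf{Step 2. The source is small.} Put $h_q=\one_Jh[\hat z_q]$. Since $\sigma\ge4s/T^2$, we have
\[
\int_\Omega\sigma^{-3}e^{2\sigma p}\,dx\le\varepsilon(s)^2\rho^2,\qquad\text{where }\varepsilon(s)^2=\int_\Omega e^{-8sT^{-2}(\hat p-p(x))}\,dx .
\]
By \eqref{p} and dominated convergence, $\varepsilon(s)\to0$ as $s\to\infty$. On $J$ we have $|h_q-h_{\tilde q}|\le C(|\zeta|+|\zeta'|)$, uniformly in $x$. Hence \eqref{zeta} gives
\begin{equation}\label{small}
\cN(h_q-h_{\tilde q})\le C\varepsilon(s)\|q-\tilde q\|_Y .
\end{equation}

\smallskip
\noindent\textbf{Step 3. Contraction.} Choose $\theta\in C^\infty(\overline J)$ with $\theta(T_1)=1$ and $\theta=0$ near $T$. For $\xi\in W$, put $h^\xi=-\one_J\theta'S(\cdot,T_1)\xi$. On $J$, define
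\[
w[\xi,q]=\theta S(\cdot,T_1)\xi+\cW(h^\xi+h_q),\qquad\mathcal F(\xi,q)=\cC w[\xi,q]+m\hat z_q .
\]
Then $\cL w[\xi,q]=h[\hat z_q]+\one_\omega v$ on $J$ for some $v\in L^2$, and $w[\xi,q](T)=0$.

The weights are bounded on the support of $\theta$, and $(t-T_1)^{-2/5}\in L^2(J)$. By \eqref{smooth}, both $\cN(h^\xi)$ and $\|\theta\,\cC S(\cdot,T_1)\xi\|_Y$ are therefore bounded by a multiple of $\|\xi\|_W$. Combining this with \eqref{trace}, \eqref{zeta} and \eqref{small}, we find
\[
\|\mathcal F(\xi,q)-\mathcal F(\tilde\xi,\tilde q)\|_Y\le C\big(\varepsilon(s)+|J|\big)\|q-\tilde q\|_Y+C'\|\xi-\tilde\xi\|_W,
\]
where only $C'$ depends on $s$ and $T_1$. Also $\mathcal F(0,0)=0$.

Fix $s$ and $T_*$ such that $C(\varepsilon(s)+T-T_*)\le1/2$. For $T_1\ge T_*$, let $\delta_0=R/(2C')$. If $\xi\in B_{\delta_0}$, then $\mathcal F(\xi,\cdot)$ is a contraction of the ball $\{\|q\|_Y\le R\}$. Its fixed point $\Theta(\xi)$ is Lipschitz in $\xi$ with values in $Y\subset L^1(J;U)$, and $\Theta(0)=0$. For $q=\Theta(\xi)$, the pair $w=w[\xi,q]$, $z=\hat z_q$ satisfies the differential equation in \eqref{lift} and the relations \eqref{loop} on $J$. Finally, $w(T_1)=\xi+\cK(\xi)$, where
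\[
\cK(\xi)=\cW\big(h^\xi+h_{\Theta(\xi)}\big)(T_1).
\]
This map vanishes at $0$. It is Lipschitz into $V$ by \eqref{trace} and the embedding $\cE\subset C([0,T];V)$.
\end{proof}

\subsection{Approximate tracking of the trace}

Fix $T_1\in(0,T)$ and write $X=X_{2/5}(U)$. The first result concerns the heat equation alone. Deducing approximate tracking from unique continuation is a known argument; see \cite{ELP,BZ,ABM}. We prove the version that we need.

\begin{lemma}\label{lem:dense}
The subspace $\mathcal R=\{(\cC w^v,w^v(T_1)):v\in L^2(\omega_{T_1})\}$ is dense in $X\times W$.
\end{lemma}

\begin{proof}
The Hilbert space $L^2(0,T_1;U)\times V$ contains $\mathcal R$ and embeds continuously and densely in $X\times W$. It suffices to prove density in this space. Let $(k,\phi)$ be orthogonal to $\mathcal R$. By maximal regularity and the Riesz theorem, there is $\varphi\in L^2(0,T_1;H)$ such that
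\begin{equation}\label{transp}
\int_0^{T_1}\langle\varphi,\cL w\rangle_H\,dt=\int_0^{T_1}\langle k,\cC w\rangle_U\,dt+\langle\phi,w(T_1)\rangle_V
\end{equation}
for all $w\in\cE$ with $w(0)=0$. Taking $w=w^v$ shows that $\varphi=0$ in $\omega_{T_1}$. Taking $w$ compactly supported shows that $\cL^*\varphi=0$ in distributions. By interior regularity, $\varphi_t$, $\nabla\varphi$ and $\nabla^2\varphi$ are locally square integrable in $\Omega\times(0,T_1)$.

Let $[t_1,t_2]\subset(0,T_1)$, and let $\varepsilon>0$ be small. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the compact set $\{p\le\hat p-\varepsilon\}$. Apply \eqref{carl} to $\chi\varphi$ on the interval $(t_1,t_2)$, where
\[
\sigma=\frac{s}{(t-t_1)(t_2-t)}\ge\sigma_*:=\frac{4s}{(t_2-t_1)^2}.
\]
The function $\cL^*(\chi\varphi)$ is supported in $\{p\ge\hat p-\varepsilon\}$. The right-hand side of \eqref{carl} is thus at most $Ce^{-2\sigma_*(\hat p-\varepsilon)}$, with $C$ independent of $s$. On the other hand, there is an open interval $I_\varepsilon$ around $(t_1+t_2)/2$, independent of $s$, such that $\sigma p\le\sigma_*(\hat p-2\varepsilon)$ on $\{p<\hat p-3\varepsilon\}\times I_\varepsilon$. Letting $s\to\infty$ shows that $\varphi=0$ on this set. Since $t_1,t_2$ and $\varepsilon$ are arbitrary, $\varphi=0$.

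Now take $w=\theta(t)e$ in \eqref{transp}, with $e\in D(A)$ and $\theta\in C_c^\infty(0,T_1)$. Since $\cC D(A)$ contains $C^\infty(\Gamma;\R^n)$, we get $k=0$. Taking $w=te$ then gives $\phi=0$.
\end{proof}

Fix $(y_0,z_0)$. We call $(q,\phi)\in X\times W$ \emph{attainable} if, for some $L^2$ control, \eqref{s1} has a solution on $[0,T_1]$ with $\cC y=q$ and $(y-Mz)(T_1)=\phi$.

\begin{proposition}\label{prop:track}
Let $\bar q\in X$ be such that $z_{\bar q}$ exists on $[0,T_1]$. Then $(\bar q,0)$ has an open neighbourhood $\mathcal U\subset X\times W$ with the following property. For each compact $K\subset\mathcal U$ and each $\delta>0$, there is a continuous map $\Pi:K\to X\times W$, with attainable values, such that
\[
\|\Pi(e)-e\|_{X\times W}\le\delta\qquad\text{for all }e\in K .
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:ode} and \ref{lem:volt}(i), the map
\[
\cG(q,\phi)=\big(q-\cC w_q-mz_q,\ \phi-w_q(T_1)\big)
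\]
is $C^1$ from a neighbourhood of $(\bar q,0)$ in $X\times W$ to $X\times W$. If $\cG(q,\phi)=(\cC w^v,w^v(T_1))$, then $w=w_q+w^v$ and $z=z_q$ satisfy \eqref{lift} and \eqref{loop}, and $w(T_1)=\phi$. Hence every point of $\cG^{-1}(\mathcal R)$ is attainable.

The derivative $d\cG(\bar q,0)$ is block triangular, with diagonal blocks $I-\Lambda$ and $I$. Here $\Lambda k=\cC\tilde w+m\zeta$, where $\zeta$ solves \eqref{lin} with $q=\bar q$, and $\cL\tilde w=h[\zeta]$, $\tilde w(0)=0$. Lemma~\ref{lem:volt}(ii), with $\vartheta=C(1+|\bar q|)$, gives $\|\Lambda\|\le1/2$ for an equivalent norm on $X$. By the inverse function theorem, $\cG$ is a homeomorphism from an open neighbourhood $\mathcal U$ of $(\bar q,0)$ onto an open set.

Let $\delta'>0$. By Lemma~\ref{lem:dense}, the compact set $\cG(K)$ is covered by finitely many open balls of radius $\delta'$ with centres $r_i\in\mathcal R$. Let $(\pi_i)$ be a subordinate continuous partition of unity on $\cG(K)$, and let $\pi=\sum_i\pi_ir_i$. Then $\pi:\cG(K)\to\mathcal R$ is continuous and moves each point by at most $\delta'$. By compactness, if $\delta'$ is small enough, $\Pi=\cG^{-1}\circ\pi\circ\cG$ is well defined and moves each point of $K$ by at most $\delta$.
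\end{proof}

\subsection{Proof of Theorem \ref{Main3}}

\begin{proof}
\textbf{Step 1. Reduction of the final condition.} Let $r=\rank dE_T(\bar q)$. The inputs that vanish near $T$ are dense in $L^1(0,T;U)$, so their images under $dE_T(\bar q)$ fill its finite-dimensional range. Choose such inputs $q_1,\dots,q_r$ and a linear map $P:\R^N\to\R^r$ so that the vectors $P\,dE_T(\bar q)q_i$ form the canonical basis of $\R^r$. We allow $r=0$, with $\R^0=\{0\}$.

We claim that $\bar q$ has an open neighbourhood $\mathcal O$ in the domain of $E_T$ such that
\begin{equation}\label{rank}
q\in\mathcal O\ \text{ and }\ PE_T(q)=0\quad\Longrightarrow\quad E_T(q)=0 .
\end{equation}
By the implicit function theorem, the zero set of $PE_T$ near $\bar q$ is a $C^1$ graph over a ball of $\ker(P\,dE_T(\bar q))$. Its tangent space at $q$ is $\ker(P\,dE_T(q))$. Near $\bar q$, both $P\,dE_T(q)$ and $dE_T(q)$ have rank $r$, so their kernels coincide. Thus $E_T$ is constant on this connected graph, which proves \eqref{rank}.

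\smallskip
\noindent\textbf{Step 2. Choice of parameters.} Fix $T_1\in[T_*,T)$ such that $\bar q,q_1,\dots,q_r$ vanish on $(T_1',T)$ for some $T_1'<T_1$. Their restrictions to $(0,T_1)$ then belong to $X$. Let $\delta_0,\Theta,\cK$ be given by Proposition~\ref{prop:end}, and $\mathcal U$ by Proposition~\ref{prop:track}.

For $\eta\in\R^r$, put $\bar q_\eta=\bar q+\sum_i\eta_iq_i$. Since $PE_T(\bar q_\eta)=\eta+o(|\eta|)$, there is $\varrho>0$ such that, for $|\eta|\le\varrho$,
\[
\bar q_\eta\in\mathcal O,\qquad(\bar q_\eta,0)\in\mathcal U,\qquad|PE_T(\bar q_\eta)-\eta|\le\varrho/2 .
\]
By compactness, there is $\varepsilon_0>0$ such that
\begin{equation}\label{robust}
|\eta|\le\varrho,\quad\|q-\bar q_\eta\|_{L^1(0,T;U)}\le\varepsilon_0\quad\Longrightarrow\quad q\in\mathcal O,\quad|PE_T(q)-\eta|\le\varrho .
\end{equation}
For $0<\delta\le\delta_0$, let
\[
K=\{\bar q_\eta:|\eta|\le\varrho\}\times\overline{\cK(B_\delta)}\subset X\times W .
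\]
We have $\|\cK(\xi)\|_V\le C\delta$ on $B_\delta$, and $V\subset W$ is compact. Hence $K$ is compact, and $K\subset\mathcal U$ for small $\delta$. Let $\Pi=(\Pi_1,\Pi_2)$ be the map given by Proposition~\ref{prop:track} for $K$ and $\delta$.

\smallskip
\noindent\textbf{Step 3. Fixed point.} Let $\mathcal D=\{|\eta|\le\varrho\}\times B_\delta$. For $(\eta,\xi)\in\mathcal D$, put $e=(\bar q_\eta,\cK(\xi))\in K$ and
\[
q^{\eta,\xi}=\Pi_1(e)\ \text{ on }(0,T_1),\qquad q^{\eta,\xi}=\Theta(\xi)\ \text{ on }(T_1,T).
\]
Since $\bar q_\eta=0$ on $(T_1,T)$, we have $\|q^{\eta,\xi}-\bar q_\eta\|_{L^1(0,T;U)}\le C\delta$, with $C$ independent of $\delta$. Fix $\delta$ so small that also $C\delta\le\varepsilon_0$. By \eqref{robust} and the bound on $\Pi$, the continuous map
\[
(\eta,\xi)\longmapsto\big(\eta-PE_T(q^{\eta,\xi}),\ \Pi_2(e)-\cK(\xi)\big)
\]
sends $\mathcal D$ into itself. Its range is relatively compact, because its second component is a continuous function of $e\in K$. Schauder's theorem gives a fixed point $(\eta,\xi)$. Writing $q=q^{\eta,\xi}$ and using \eqref{rank}, we obtain
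\[
z_q(T)=0,\qquad\Pi_2(e)=\xi+\cK(\xi).
\]

\smallskip
\noindent\textbf{Step 4. Concatenation.} Since $\Pi(e)$ is attainable, there is a controlled solution $(y^-,z^-)$ on $[0,T_1]$ that starts at $(y_0,z_0)$ and satisfies $\cC y^-=q$ and $(y^--Mz^-)(T_1)=\xi+\cK(\xi)$. Proposition~\ref{prop:end} gives a controlled solution $(y^+,z^+)$ on $[T_1,T]$ that ends at zero and satisfies $\cC y^+=q$ and $(y^+-Mz^+)(T_1)=\xi+\cK(\xi)$.

Forward uniqueness for the ODE with input $q$ gives $z^-=z_q$ on $[0,T_1]$. Since $z_q(T)=0=z^+(T)$, backward uniqueness gives $z^+=z_q$ on $[T_1,T]$. Hence $z^-(T_1)=z^+(T_1)$, and then $y^-(T_1)=y^+(T_1)$. The concatenation of the two solutions is the required one.
\end{proof}

\subsection{Proof of Theorem \ref{Main2}}

The choice of an input of maximal rank in part (b), and its use together with a fixed point theorem, are adapted from finite-dimensional control theory; see Krener \cite{Krener} and Sussmann \cite{Sussmann}.

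\begin{proof}
In both parts necessity is immediate. If a solution of \eqref{s1} reaches zero, then $q=\cC y\in L^1$ steers \eqref{ode} to zero at the same time. We prove sufficiency.

(a) Here
\[
E_T(q)=\Phi(T)\Big(z_0+\int_0^T\Phi(t)^{-1}\kappa(t)q(t)\,dt\Big).
\]
This map is affine, so its derivative has constant rank. A vector $e\in\R^N$ is orthogonal to all values of the integral if and only if $\kappa^*(\Phi^{-1})^*e=0$ almost everywhere, that is, if and only if $e\in\ker G_T$. This remains true when $q$ is restricted to inputs that vanish near $T$. So \eqref{ode} can steer $z_0$ to zero exactly when $z_0\in\Ran G_T$, and it can then do so with an input that vanishes near $T$. Theorem~\ref{Main3} applies.

For the estimate, Proposition~\ref{prop:wp} lets us write the final state as $R_1(y_0,z_0)+R_2v$, with $R_1$ and $R_2$ bounded and linear. For $(y_0,z_0)\in H\times\Ran G_T$, exactly one $v\in(\ker R_2)^\perp$ makes this state zero. The map $(y_0,z_0)\mapsto v$ is linear and has closed graph, so it is bounded.

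(b) After a translation in time, we may take $t_0=0$. Fix $z_0$, and let $r$ be the largest rank of $dE_t(q)$ over all $t\in(0,\bar T)$ and all $q$ in the domain of $E_t$. Suppose that this maximum is attained at $(t_1,q_*)$.

By assumption, $q_*$ can be continued by an input that steers $E_{t_1}(q_*)$ to zero at some time $t_2\in(t_1,\bar T)$. Choose $T\in(t_2,\bar T)$ and continue by zero on $(t_2,T)$. Since $f(t,0)=0$, the resulting input $\bar q$ satisfies $E_T(\bar q)=0$.

For $k$ supported in $(0,t_1)$, equation \eqref{lin} gives $dE_T(\bar q)k=\Psi\,dE_{t_1}(q_*)k$, where $\Psi$ is the invertible transition matrix of its homogeneous part from $t_1$ to $T$. Thus $\rank dE_T(\bar q)\ge r$. The rank is lower semicontinuous and never exceeds $r$, so it equals $r$ near $\bar q$. By Theorem~\ref{Main3}, $(y_0,z_0)$ can be steered to zero at time $T$ for every $y_0\in H$.
\end{proof}

\subsection{Proof of Theorem \ref{Main1}}

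\begin{proof}
Necessity follows as above, with $q=y_x(0,\cdot)$. For sufficiency, let $\Omega=(0,2\ell)$ and $\omega=(3\ell/2,2\ell)$. Extend $a$, $b$ and $y_0$ evenly about $x=\ell$. Impose $y-\alpha\partial_\nu y=\mu z$ at both endpoints, keep the ODE of \eqref{s0}, and add the control $\one_\omega v$ to the heat equation.

This system has the form \eqref{s1}. If $\alpha=0$, it is case (D), and $y_x(0,t)=-(\cC y)(0,t)$. If $\alpha\ne0$, it is case (R) with $\beta=-1/\alpha$ and boundary coefficient $-\mu/\alpha$, and
\[
y_x(0,t)=\alpha^{-1}\big(\mu(t)z(t)-(\cC y)(0,t)\big).
\]
Substituting these expressions in the ODE preserves (H2) and preserves linearity. The new reduced ODE has exactly the same trajectories as \eqref{ode} with inputs in $L^1(0,T;\R^n)$. Hence, under the condition in (a) or in (b), Theorem~\ref{Main2} gives a control $v$ and a solution $(y,z)$ that reaches zero. In (b), we translate time so that this solution is defined on some interval $[0,T]$.

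The restriction of $(y,z)$ to $(0,\ell)$ solves \eqref{s0} with $u=y_x(\ell,\cdot)$. To estimate $u$, set
\[
\tilde y(x,t)=y(x,t)-y(2\ell-x,t).
\]
The initial datum and all terms containing $z$ cancel in this difference. Thus $\tilde y(0)=0$, $\cB\tilde y=0$ and $\|\cL\tilde y\|_{L^2(Q)}\le2\|v\|_{L^2(\omega_T)}$. It follows that $\|\tilde y\|_\cE\le C\|v\|_{L^2(\omega_T)}$. By \cite[Chapter~4, Theorem~2.1]{LM}, the traces $\tilde y(\ell,\cdot)$ and $\tilde y_x(\ell,\cdot)$ are bounded by $C\|\tilde y\|_\cE$ in $H^{3/4}(0,T)$ and $H^{1/4}(0,T)$, respectively. Since $u=\frac12\tilde y_x(\ell,\cdot)$, we obtain $\|u\|_{H^{1/4}(0,T)}\le C\|v\|_{L^2(\omega_T)}$.

For the Dirichlet control, extend $a$ evenly, extend $b$ and $y_0$ oddly, and replace $\mu$ by $-\mu$ at $x=2\ell$. The same argument applies to $\tilde y(x,t)=y(x,t)+y(2\ell-x,t)$, and it bounds $u=y(\ell,\cdot)=\frac12\tilde y(\ell,\cdot)$ in $H^{3/4}(0,T)$.
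\end{proof}

\section{Some examples}\label{sec4}

In the first three examples, $\alpha$ is arbitrary and $a,b,\mu$ are any coefficients satisfying (H1).

\subsection{Kalman's condition}
If $c$ and $\kappa$ are constant, then $\Ran G_T$ is the range of $[\kappa,c\kappa,\dots,c^{N-1}\kappa]$. For each $T>0$, system \eqref{s0} is therefore null controllable in time $T$ if and only if this matrix has rank $N$.

\subsection{A switching coupling}
Let $n=1$, $N=2$, $c=0$ and $\kappa=(\one_F,\,1-\one_F)^*$, where $F\subset(0,\infty)$ is measurable. Then $G_T$ is diagonal, and \eqref{s0} is null controllable in time $T$ if and only if $0<|F\cap(0,T)|<T$. In particular, the minimal control time can be positive.

\subsection{An uncontrollable linearization}
Let $f=0$, and suppose that the columns of $g(z)$ are smooth vector fields whose iterated Lie brackets span $\R^N$ at every point. By the Chow--Rashevskii theorem and a rescaling of time, \eqref{ode} joins any two points in any time; see \cite[Chapter~3]{Coron}. By Theorem~\ref{Main1}(b), every state of \eqref{s0} can be steered to zero in arbitrarily small time. An instance with $n=2$ and $N=3$ is
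\[
z_1'=y_{1,x}(0,t),\qquad z_2'=y_{2,x}(0,t),\qquad z_3'=z_1\,y_{2,x}(0,t)-z_2\,y_{1,x}(0,t).
\]
Its linearization at the origin conserves $z_3$, and so is not null controllable.

\subsection{The rank assumption cannot be dropped}
Consider \eqref{s1} in case (D), with $\Omega=(0,2)$, $\omega=(1,2)$, $n=1$, $a=0$, $b=0$, $\mu=0$ and
\[
z_1'=y_x(0,t),\qquad z_2'=z_1^2,\qquad z_0=0 .
\]
The input $\bar q=0$ satisfies all assumptions of Theorem~\ref{Main3} except the constancy of the rank. If $z(T)=0$, then $z_1\equiv0$, so $y(0,t)=y_x(0,t)=0$. Holmgren's theorem gives $y=0$ in $(0,1)\times(0,T)$. Hence $(y_0,0)$ cannot be steered to zero unless $y_0=0$ on $(0,1)$. The state-by-state criterion of Theorem~\ref{Main2}(a) thus fails for general nonlinear ODEs.

\section{Conclusion and future works}\label{sec5}

Under (H1), the null controllable states of the linear systems \eqref{s0} and \eqref{s1} are determined by the Gramian of the ODE. Under (H1) and (H2), global null controllability before a given time passes from a control-affine ODE to the coupled system. The following questions are not addressed here.
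\begin{itemize}
\item Lemma~\ref{lem:dense} is qualitative, so our constants are not explicit. One may ask whether the cost is at most $e^{C/T}$ for small $T$ when $c$ and $\kappa$ are constant and satisfy Kalman's condition, while $a$ and $b$ are only bounded.
\item Our heat equations are linear, and each of them is controlled. It would be interesting to treat semilinear equations, or fewer than $n$ controls.
\end{itemize}

\appendix
\section{Proof of Lemmas \ref{lem:ode} and \ref{lem:volt}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Let $Z=C([0,T_1];\R^N)$, and define $\mathcal H:Z\times X_\gamma(U)\to X_\gamma(\R^N)$ by $\mathcal H(z,q)=f(\cdot,z)+g(\cdot,z)q$. Its partial G\^ateaux derivatives are
\[
\zeta\mapsto\partial_zf(\cdot,z)\zeta+\big(\partial_zg(\cdot,z)\zeta\big)q\qquad\text{and}\qquad k\mapsto g(\cdot,z)k .
\]
The first is continuous in $(z,q)$ for the operator norm, by (H2) and dominated convergence. So is the second, because $g$ is locally Lipschitz in $z$, uniformly in $t$. Hence $\mathcal H$ is $C^1$.

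Equation \eqref{ode} reads $z-z_0-\int_0^\cdot\mathcal H(z,q)=0$ in $Z$. The $z$-derivative of the left-hand side is invertible on $Z$, because a linear integral equation $\zeta-\int_0^\cdot\mathsf A\zeta=\zeta_0$ with $\mathsf A\in L^1$ has a unique continuous solution for each $\zeta_0\in Z$. The implicit function theorem and uniqueness for \eqref{ode} show that the domain is open, that $q\mapsto z_q$ is $C^1$, and that \eqref{lin} holds. Finally, $z_q'=\mathcal H(z_q,q)$ is a composition of $C^1$ maps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volt}]
For a function $k\ge0$, put $\mathcal Ik(t)=\int_0^t(t-\tau)^{-4/5}k(\tau)\,d\tau$. Since $e^{-x}\le x^{-1/10}$ for $x>0$, we have, for $\lambda>0$,
\begin{align*}
\int_\tau^{T_1}e^{-\lambda(t-\tau)}(T_1-t)^{-\gamma}(t-\tau)^{-4/5}\,dt
&\le\lambda^{-1/10}\int_\tau^{T_1}(T_1-t)^{-\gamma}(t-\tau)^{-9/10}\,dt\\
&\le C\lambda^{-1/10}(T_1-\tau)^{-\gamma}.
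\end{align*}
Fubini's theorem gives
\begin{equation}\label{conv}
\|\mathcal Ik\|_{\gamma,\lambda}\le C\lambda^{-1/10}\|k\|_{\gamma,\lambda},
\end{equation}
with $C$ independent of $\lambda$. Part (i) follows from \eqref{smooth}, from \eqref{conv} with $\lambda=1$, and from the fact that $t^{-4/5}\in X_\gamma(\R)$.

For (ii), Gronwall's lemma gives $|\zeta(t)|\le C\int_0^t|k|$. Hence $e^{-\lambda t}|\zeta(t)|\le C\|k\|_{\gamma,\lambda}$, and
\[
\|\zeta'\|_{\gamma,\lambda}\le\big(C\|\vartheta\|_{\gamma,0}+C_0\big)\|k\|_{\gamma,\lambda},
\]
with $C$ independent of $\lambda$. Moreover, $\sup_{[0,t]}|\zeta|\le\int_0^t|\zeta'|\le C\,\mathcal I|\zeta'|(t)$. By \eqref{smooth},
\[
|\cC\tilde w(t)+m\zeta(t)|\le C\,\mathcal I\big(|\zeta|+|\zeta'|\big)(t)+C|\zeta(t)|\le C\,\mathcal I|\zeta'|(t).
\]
Now \eqref{conv} gives $\|\cC\tilde w+m\zeta\|_{\gamma,\lambda}\le C\lambda^{-1/10}\|k\|_{\gamma,\lambda}$, and it suffices to take $\lambda$ large.
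\end{proof}

\end{document}
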